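# An elementary proof of asymptotic normality for spline M-estimators in a semiparametric model for longitudinal data

Claude

*Autonomous unpublished manuscript*

## Summary

He, Zhu & Fung (2002) studied regression spline M-estimators with a convex loss in a partly linear model with boundedly many dependent observations per subject. For a curve of smoothness $r\ge2$ and a number of knots $k$ of order $n^{1/(2r+1)}$, they obtained the optimal rate for the curve and asymptotic normality for the regression coefficients. We prove both conclusions under their assumptions, without covering arguments or exponential inequalities. Uniformity over the spline space comes from Doob's inequality, applied to the level sets of a spline. The same proof gives consistency of the coefficients when $k\to\infty$ and $k^2/n\to0$, under a uniform integrability condition on the covariates. An example shows that the original consistency assertion, which has no such condition, can fail.

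*Some key words:* B-spline; Convexity; Doob's inequality; M-estimator; Repeated measures.

## 1. Introduction

Suppose that $m$ independent subjects are followed over time, that the $i$th is observed on $n_i$ occasions, and that $n=n_1+\dots+n_m$. The partly linear model is

$$y_{ij}=x_{ij}^T\beta_0+f_0(t_{ij})+e_{ij}\qquad(i=1,\dots,m;\ j=1,\dots,n_i),\tag{1.1}$$

where $\beta_0\in R^p$, $t_{ij}\in[0,1]$ and $f_0$ is smooth. No model is imposed on the dependence among the errors of one subject. He et al. (2002) fitted (1.1) by minimising a convex, possibly nonsmooth, loss over $\beta$ and a space of splines. This paper gives a simpler proof of their Theorem 1.

For independent data, rates for spline M-estimators go back to He & Shi (1994) and Shi & Li (1995), and the partly linear model was treated by He & Shi (1996). He & Shao (2000) gave a general theory for parameters of increasing dimension. Later developments include Wang, Zhu & Zhou (2009) and Chao, Volgushev & Cheng (2017) for quantile regression. The common difficulty is that a nonsmooth criterion or score must be approximated uniformly over a ball of growing dimension. The proofs known to us do this with coverings and exponential inequalities, or with empirical process theorems that rest on them. He et al. (2002) first project the covariates off the spline space. They then refer to the work of He & Shi for the uniform approximation, and again for the step from the rate to normality.

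We write the criterion as the sum of three terms: the criterion for $\beta$ alone, the criterion for the spline alone, and their interaction. The last two involve integrals whose upper limits are the values of a spline. A polynomial crosses any level a bounded number of times, so exchanging summation and integration reduces these terms to ordinary partial sums. One short lemma of this kind controls both terms, and convexity in the $p$ coordinates of $\beta$ then yields all the conclusions together. No projection of the design and no expansion of the estimating equations is needed.

Several ingredients are borrowed. The convexity argument is that of Pollard (1991) and Hjort & Pollard (1993). The integral form of the loss is familiar from Knight (1998). Integration over level sets is a standard device for VC-major classes; see Baraud (2016). Shrinking a convex M-estimator towards its target appears in van de Geer (2002), and removing the time trend from the covariates in Speckman (1988). What we have not seen elsewhere is the treatment of the interaction by level sets and partial sums.

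Section 2 defines the estimator and §3 states the result. Section 4 gives the example concerning consistency. The proof is in the Appendix.

## 2. Estimation procedure

Let the knots divide $[0,1]$ into $k$ disjoint intervals, and let $\pi(t)$ be the vector of the $k+l$ normalised B-splines of degree $l$. Its entries are nonnegative and sum to one, so $|\pi(t)|\le1$, where $|\cdot|$ is the Euclidean norm. Each entry vanishes outside $l+1$ consecutive knot intervals.

For a convex loss $\rho$, let $(\hat\beta,\hat f)$ be any measurable minimiser of

$$\sum_{i=1}^m\sum_{j=1}^{n_i}\rho\{y_{ij}-x_{ij}^T\beta-f(t_{ij})\}\tag{2.1}$$

over $\beta\in R^p$ and splines $f$. Write $\psi=\rho'$, taking at a corner of $\rho$ any value between the one-sided derivatives. Then $\psi$ is nondecreasing.

## 3. Asymptotic theory

The subjects are the first $m$ of an infinite sequence, and the times and knots are treated as fixed. Write $\psi(e_i)=\{\psi(e_{i1}),\dots,\psi(e_{in_i})\}^T$. The assumptions are those of He et al. (2002), in their order.

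*Assumption 1.* The $n_i$ are bounded.

*Assumption 2.* For some $r\ge2$, $f_0$ has a bounded derivative of order $r$.

*Assumption 3.* The loss is convex, $E\psi(e_i)=0$, and $\sup_iE|\psi(e_i)|^{2+\nu}<\infty$ for some $\nu>0$. The covariance matrix of $\psi(e_i)$ is denoted by $\Omega_i$.

*Assumption 4.* Uniformly in $i$ and $j$, $E\psi(e_{ij}+s)=b_{ij}s+O(s^2)$ as $s\to0$, where the $b_{ij}>0$ are bounded away from zero and infinity.

*Assumption 5.* For some $c,C>0$, all $|s|\le c$ and all $x\in R$,
$$\sup_{i,j}E\{\psi(e_{ij}+s)-\psi(e_{ij})\}^2\le C|s|,\qquad|\psi(x+s)-\psi(x)|\le C.$$

The covariates are related to time by

$$x_{ij}=g(t_{ij})+\delta_{ij}.\tag{3.1}$$

Each component of $g$ has a bounded derivative of order $r$. The $\delta_{ij}$ are independent of each other and of the errors. Let $\Delta_i$ be the matrix with rows $\delta_{i1}^T,\dots,\delta_{in_i}^T$.

*Assumption 6.* We have $E\delta_{ij}=0$ and $\sum_{i,j}E|\delta_{ij}|^2=O(n)$. For positive definite $K$ and $S$, in probability,
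$$n^{-1}\sum_{i,j}b_{ij}\delta_{ij}\delta_{ij}^T\to K,\qquad n^{-1}\sum_i\Delta_i^T\Omega_i\Delta_i\to S.$$

*Assumption 7.* For large $n$, the eigenvalues of $(k/n)\sum_{i,j}\pi(t_{ij})\pi(t_{ij})^T$ are bounded away from zero and infinity.

He et al. (2002, eqn (A.1)) take the spline space to approximate such smooth functions with error $O(k^{-r})$, and so do we. This holds when $l+1\ge r$ and the knot intervals have length $O(1/k)$ (de Boor, 1978, Ch. XII).

**Theorem 1.** *In this setting, suppose that Assumptions 1–7 hold.*

*(i) If $k$ is of exact order $n^{1/(2r+1)}$, then*

$$n^{-1}\sum_{i,j}\{\hat f(t_{ij})-f_0(t_{ij})\}^2=O_p(n^{-2r/(2r+1)}),\tag{3.2}$$

$$n^{1/2}(\hat\beta-\beta_0)\to N(0,K^{-1}SK^{-1})\quad\text{in distribution}.\tag{3.3}$$

*(ii) If $k\to\infty$, $k^2/n\to0$ and*

$$n^{-1}\sum_{i,j}|\delta_{ij}|^2\,1(|\delta_{ij}|>c_n)=o_p(1)\quad\text{for every sequence }c_n\to\infty,\tag{3.4}$$

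*then $\hat\beta\to\beta_0$ in probability.*

Part (i) needs no additional condition. Part (ii) differs from the original assertion by (3.4), and §4 shows that this condition cannot simply be deleted. By Markov's inequality, (3.4) holds whenever the $|\delta_{ij}|^2$ are uniformly integrable. This covers bounded moments of any order above two. It also covers sampling from a fixed distribution with finite variance, the case by which He et al. motivate Assumption 6.

Some symbols are illegible in our copy of their paper. We read the growth condition for consistency as $k^2/n\to0$, which is what their argument needs to make the perturbations of the fitted values uniformly small. We claim nothing for faster growth.

## 4. An example

Take $n_i=1$, $p=1$ and $\rho(x)=|x|$, with errors uniform on $(-1,1)$. Let the times be an equidistributed sequence, and use cubic splines with equally spaced knots. Put $r=2$, $\beta_0=0$ and $f_0(t)=g(t)=\exp(t)$. Let $\delta_i=\pm(2j)^{1/2}$, with independent fair signs, if $i=j^2$ for an integer $j$, and let $\delta_i=0$ otherwise. Then
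$$n^{-1}\sum\delta_i^2\to1,\qquad n^{-1}\sum|\delta_i|\to0,$$
and Assumptions 1–6 hold with $K=S=1$.

First fix $k$. For each $\beta$ and each spline $f$, the criterion (2.1) divided by $n$ converges in probability to
$$\int_0^1E\,|e_1+(1-\beta)\exp(t)-f(t)|\,dt.$$
Since $\exp(t)$ is not a spline, the only minimiser of this limit is $\beta=1$, $f=0$. Pointwise convergence in probability of convex functions is uniform on compact sets (Pollard, 1991, §6), and so convexity gives $\hat\beta\to1$ in probability. The matrix in Assumption 7 tends to $k\int\pi\pi^T$. By the usual stability of B-splines, the eigenvalues of this limit lie in an interval $[c,C]\subset(0,\infty)$ that does not depend on $k$.

We can therefore choose increasing integers $M_k\ge k^3$ with the following property. With $k$ knot intervals and any $n\ge M_k$, we have $\mathrm{pr}(|\hat\beta-1|>1/k)<1/k$, and the eigenvalues in Assumption 7 lie in $[c/2,2C]$. Use $k$ intervals when $M_k\le n<M_{k+1}$. Then Assumptions 1–7 hold, $k\to\infty$ and $k^2/n\to0$, but $\hat\beta\to1\ne\beta_0$ in probability.

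## Appendix

### *Preliminaries*

Number the observations $a=1,\dots,n$, subject by subject. Unmarked sums are over $a$, and $c,C$ are positive constants that may change from line to line. Besides Lyapunov's central limit theorem, we use two standard results.

*Doob's inequality.* For independent centred variables $Y_i$, we have $E\max_j(Y_1+\dots+Y_j)^2\le4\sum_iEY_i^2$.

*Convexity lemma* (Hjort & Pollard, 1993, Lemma 1 and Basic Corollary). Let $A_n$ be random convex functions on $R^p$, with $p$ fixed. Suppose that $A_n(u)=\frac12u^TKu-u^TU_n+o_p(1)$ for each $u$, where $K$ is positive definite and $U_n=O_p(1)$. Then the expansion is uniform on compact sets, and any minimiser of $A_n$ is $K^{-1}U_n+o_p(1)$. Consequently $\min A_n=-\frac12U_n^TK^{-1}U_n+o_p(1)$.

Choose a spline $f^*$ and a vector of splines $g^*$ that are uniformly within $Ck^{-r}$ of $f_0$ and $g$. Put
$$R_a=f_0(t_a)-f^*(t_a),\qquad z_a=x_a-g^*(t_a).$$
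Both $R_a$ and $z_a-\delta_a$ are nonrandom and uniformly $O(k^{-r})$. Make the one-to-one change of parameters

$$\beta=\beta_0+\gamma,\qquad f=f^*+\pi^T\alpha-\gamma^Tg^*.\tag{A.1}$$

The residuals become $e_a+R_a-w_a-v_a$, where $w_a=z_a^T\gamma$ and $v_a=\pi(t_a)^T\alpha$. Let $\xi_a(s)=\psi(e_a)-\psi(e_a+R_a-s)$. The criterion (2.1), less its value at $(\gamma,\alpha)=(0,0)$, is the convex function

$$G(\gamma,\alpha)=-\sum(w_a+v_a)\psi(e_a)+\sum\int_0^{w_a+v_a}\xi_a(s)\,ds.\tag{A.2}$$

Splitting the integrals at $w_a$ gives

$$G(\gamma,\alpha)=G(\gamma,0)+G(0,\alpha)+J(\gamma,\alpha),\qquad J(\gamma,\alpha)=\sum\int_0^{v_a}\{\xi_a(s+w_a)-\xi_a(s)\}\,ds.\tag{A.3}$$

We need two moments of the integrands. Let $q(s)=\min(s^2,|s|)$, so that $q(s+s')\le4\{q(s)+q(s')\}$. Assumption 5 gives $|\psi(x+s)-\psi(x)|\le C(1+|s|)$ for all $x$ and $s$. With Assumption 4, this shows that $|E\psi(e_a+s)-b_as|\le Cq(s)$ for all $s$. Hence

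$$E\xi_a(s)=b_a(s-R_a)+O\{q(s)+k^{-2r}\}.\tag{A.4}$$

As $\psi$ is monotone, an increment $Y=\psi(e_a+s)-\psi(e_a+s')$ has constant sign, so $EY^2\le C(1+|s-s'|)\,|EY|$. It follows from (A.4) that

$$E\xi_a(s)^2\le C(|s|+s^2+k^{-r})\qquad(s\in R),\tag{A.5}$$

$$E\{\xi_a(s+w)-\xi_a(s)\}^2\le C(|w|+w^2+s^2+k^{-2r})\qquad(|s|\le1,\ w\in R).\tag{A.6}$$

### *A maximal inequality*

**Lemma 1.** *Let $\zeta_a(s)$, for $|s|\le h$, be bounded, jointly measurable, centred processes that are independent between subjects. Suppose that $\sum E\zeta_a(s)^2\le V_0+V_1|s|$, where $V_0,V_1\ge0$, and that $k\ge2$. Then*
$$E\sup_{|\alpha|\le h}\Big|\sum\int_0^{v_a}\zeta_a(s)\,ds\Big|^2\le Ch^2(V_0\log k+V_1h),$$
*where $C$ depends only on $l$ and $\max n_i$.*

*Proof.* For a knot interval $I$, let $Z_I(s)$ be the maximum of $|\sum_{t_a\in I'}\zeta_a(s)|$ over intervals $I'\subset I$. Divide the observations into $\max n_i$ groups, each with at most one observation per subject, and order each group by time. Within a group, a sum over $I'$ is the difference of two partial sums of independent variables. Doob's inequality therefore gives

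$$EZ_I(s)^2\le C\sum_{t_a\in I}E\zeta_a(s)^2.\tag{A.7}$$

Let $v=\pi^T\alpha$ with $|\alpha|\le h$, and let $h_I$ be the largest absolute coefficient of a B-spline that does not vanish on $I$. Then $|v|\le h_I\le h$ on $I$, and $\sum_Ih_I^2\le(l+1)h^2$. Exchanging sum and integral, we have
$$\sum_{t_a\in I}\int_0^{v_a}\zeta_a(s)\,ds=\int_0^{h_I}\sum_{t_a\in I,\,v_a>s}\zeta_a(s)\,ds-\int_{-h_I}^0\sum_{t_a\in I,\,v_a<s}\zeta_a(s)\,ds.$$
On $I$, $v$ is a polynomial of degree at most $l$, so each of $\{v>s\}$ and $\{v<s\}$ consists of at most $l+1$ intervals. The last display is thus at most $(l+1)\int_{-h_I}^{h_I}Z_I(s)\,ds$ in absolute value. By the Cauchy–Schwarz inequality with weight $|s|+h/k$,
$$\Big\{\sum_I\int_{-h_I}^{h_I}Z_I(s)\,ds\Big\}^2\le\Big\{\sum_I\Big(h_I^2+\frac{2hh_I}k\Big)\Big\}\int_{-h}^h\frac{\sum_IZ_I(s)^2}{|s|+h/k}\,ds.$$
The first factor is at most $(l+3)h^2$. The second does not involve $\alpha$, and by (A.7) its mean is at most $C\{V_0\log(1+k)+V_1h\}$. ∎

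### *The three terms of the criterion*

The two parts of the theorem differ only in the scale $\tau$ on which $\gamma$ is examined. Take any nonrandom sequence $\epsilon$ such that
$$(k/n)^{1/2}+k^{-r}=o(\epsilon),\qquad h:=k^{1/2}\epsilon\to0.$$
This is possible because $k\to\infty$ and $k^2/n\to0$. For part (i), require also that $\epsilon\le(k/n)^{1/2}\log n$, and put $\tau=n^{-1/2}$. For part (ii), put $\tau=\epsilon$. In both cases $n^{-1/2}\le\tau\le\epsilon$ for large $n$, and

$$\epsilon^2=o(\tau),\qquad h\epsilon^2=o(\tau^2),\qquad h^2(\tau\log k+h^2)=o(n\tau^4).\tag{A.8}$$

In case (i), this holds because $r\ge2$ gives $\epsilon=O(n^{-2/5}\log n)$ and $h=O(n^{-3/10}\log n)$. In case (ii), it holds because $\epsilon\log k\le h\to0$ and $h^2/(n\epsilon^4)=k/(n\epsilon^2)\to0$.

For $|\alpha|\le h$, the bound $|\pi|\le1$ and Assumption 7 give

$$\max|v_a|\le h,\qquad\sum v_a^2\le Cn\epsilon^2,\qquad\sum|v_a|\le Cn\epsilon.\tag{A.9}$$

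For $\gamma=\tau u$ with $u$ fixed, we have $|w_a|\le C\tau\max(1,|\delta_a|)$, and we claim that

$$\sum w_a^2=O_p(n\tau^2),\qquad\max|w_a|=o_p(n^{1/2}\tau),\qquad\sum w_a^2\min(1,|w_a|)=o_p(n\tau^2).\tag{A.10}$$

The first relation is immediate from Assumption 6. For the second, let $T(x)=\sum_{a\le x}b_a|\delta_a|^2$. Since $T$ is monotone, Assumptions 1 and 6 give $T(x)/x\to\mathrm{tr}\,K$ in probability as $x\to\infty$. Hence, for every fixed integer $L$,
$$\max_{a\le n}b_a|\delta_a|^2\le\max_{1\le j\le L}[T(jn/L)-T\{(j-1)n/L\}]=n\{L^{-1}\mathrm{tr}\,K+o_p(1)\},$$
and so $\max|\delta_a|=o_p(n^{1/2})$. In case (i), the third relation follows from the first two. In case (ii), it follows on splitting the sum at $|\delta_a|=\tau^{-1/2}$ and using (3.4). This is the only use of (3.4).

Finally, put $W_n=n^{-1/2}\sum\delta_a\psi(e_a)$. Assumptions 1, 3 and 6 give $E|W_n|^2\le C$.

**Lemma 2.** *Under the conditions of either part of Theorem 1, for each fixed $u\in R^p$,*

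*(a)* $\ \inf_{|\alpha|=h}G(0,\alpha)\ge n\epsilon^2\{c+o_p(1)\}$;

*(b)* $\ G(\tau u,0)=\frac12n\tau^2u^TKu-n^{1/2}\tau\,u^TW_n+o_p(n\tau^2)$;

*(c)* $\ \sup_{|\alpha|\le h}|J(\tau u,\alpha)|=o_p(n\tau^2)$.

*Proof.* (a) Put $\gamma=0$ in (A.2). By (A.4), (A.9) and Assumption 7, the sum of integrals has mean
$$\tfrac12\sum b_av_a^2+O(nk^{-r}\epsilon+nh\epsilon^2)\ge n\epsilon^2\{c+o(1)\}$$
when $|\alpha|=h$. By (A.5) and Lemma 1, with $V_0=Cnk^{-r}$ and $V_1=Cn$, it differs from its mean by $O_p(n^{1/2}h)$, uniformly in $\alpha$. The linear term has the same uniform bound, since $E|\sum\pi(t_a)\psi(e_a)|^2\le Cn$. Now (a) follows from $n^{1/2}h=n\epsilon(k/n)^{1/2}=o(n\epsilon^2)$.

In the rest of the proof, conditional moments are taken given all the $\delta_a$. This fixes the $w_a$ and leaves the distribution of the errors unchanged. We use $1\le n^{1/2}\tau\le n\tau^2$ and $\sum|w_a|=O_p(n\tau)$ without comment.

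(b) Put $\alpha=0$ in (A.2). The linear term is $-n^{1/2}\tau\{u^TW_n+O_p(k^{-r})\}$. By (A.4), the sum of integrals has conditional mean
$$\tfrac12\sum b_aw_a^2-\sum b_aR_aw_a+O\Big\{\sum w_a^2\min(1,|w_a|)+k^{-2r}\sum|w_a|\Big\}.$$
By Assumption 6, the first term is $\frac12n\tau^2\{u^TKu+o_p(1)\}$. The second is $O_p(n^{1/2}\tau k^{-r}+n\tau k^{-2r})$, because the $\delta_a$ are independent and centred. By (A.8) and (A.10), the second and third terms are therefore $o_p(n\tau^2)$. By Assumption 1, (A.5) and (A.10), the conditional variance is at most
$$C\sum w_a^2(|w_a|+w_a^2+k^{-r})=o_p(n^2\tau^4).$$
Chebyshev's inequality gives (b).

(c) By (A.4), the conditional mean of $J$ is
$$\sum b_aw_av_a+O\Big\{\sum|v_a|(w_a^2+v_a^2+k^{-2r})\Big\}.$$
Since $E|\sum b_a(u^T\delta_a)\pi(t_a)|^2\le Cn$, the first term is $O_p(n^{1/2}\tau h+n\tau k^{-r}\epsilon)$, uniformly in $|\alpha|\le h$. By (A.9) and (A.10), the second is uniformly $O_p(nh\epsilon^2)$. Both are $o_p(n\tau^2)$ by (A.8).

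Apply Lemma 1 conditionally to the centred integrands of $J$. By (A.6), we may take
$$V_0=C\sum(|w_a|+w_a^2+k^{-2r})=O_p(n\tau),\qquad V_1=Cnh.$$
The largest deviation of $J$ from its conditional mean thus has conditional mean square $O_p\{nh^2(\tau\log k+h^2)\}$. This is $o_p(n^2\tau^4)$ by (A.8), and (c) follows. ∎

### *Proof of Theorem 1*

Let $(\hat\gamma,\hat\alpha)$ correspond to $(\hat\beta,\hat f)$ under (A.1). Put $\lambda=h/\max(h,|\hat\alpha|)$, so that $|\lambda\hat\alpha|\le h$, and define the random convex function
$$A_n(u)=\{G(\tau u,\lambda\hat\alpha)-G(0,\lambda\hat\alpha)\}/(n\tau^2).$$
By (A.3) and Lemma 2(b) and (c), the convexity lemma applies with $U_n=W_n/(n^{1/2}\tau)$. In particular,
$$n\tau^2\min A_n=-\tfrac12W_n^TK^{-1}W_n+o_p(n\tau^2)=o_p(n\epsilon^2).$$
Since $G$ is convex and $G(\hat\gamma,\hat\alpha)\le G(0,0)=0$,
$$0\ge G(\lambda\hat\gamma,\lambda\hat\alpha)\ge G(0,\lambda\hat\alpha)+n\tau^2\min A_n.$$
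If $|\hat\alpha|\ge h$, then $|\lambda\hat\alpha|=h$, and Lemma 2(a) makes the right-hand side at least $n\epsilon^2\{c+o_p(1)\}$. Hence $|\hat\alpha|<h$ with probability tending to one. On that event $\lambda=1$ and $\hat\gamma/\tau$ minimises $A_n$, so

$$\hat\beta-\beta_0=n^{-1/2}K^{-1}W_n+o_p(\tau).\tag{A.11}$$

This proves part (ii).

In case (i), it follows from (A.1), (A.9) and (A.11) that the left-hand side of (3.2) is $O_p(\epsilon^2)$. The ratio $\epsilon^2/(k/n)$ may tend to infinity as slowly as we please. The left-hand side is therefore $O_p(k/n)$, which is (3.2).

Given the $\delta_a$, the vector $W_n=n^{-1/2}\sum_i\Delta_i^T\psi(e_i)$ is a sum of independent centred terms. Its conditional covariance matrix tends to $S$ in probability, and its Lyapunov sum is at most
$$Cn^{-1-\nu/2}\sum|\delta_a|^{2+\nu}\le C\big(n^{-1/2}\max|\delta_a|\big)^\nu\,n^{-1}\sum|\delta_a|^2=o_p(1).$$
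Every subsequence has a further subsequence along which both limits hold almost surely. Along it, Lyapunov's theorem and bounded convergence give $W_n\to N(0,S)$ in distribution. The whole sequence thus has this limit, and (3.3) follows from (A.11) with $\tau=n^{-1/2}$. ∎
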